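# Tunable Static Observers for Analytic Control-Affine Systems: An Exact Criterion at Regular Points, for Any Number of Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based and high-gain designs both seek a *static* observer, one that carries no time-varying gain or Riccati state. We determine when smooth static observers can be made arbitrarily fast, with overshoot and noise gain polynomial in the rate. The plant is analytic and control-affine, has any number of outputs, and has known measurable inputs in a compact convex polytope. Its state ranges over compact subsets of an open set of regular points, and regular points are dense. Two conditions are together necessary and sufficient: a polynomial short-time observability inequality, and the vanishing of a canonical flag of distributions. If the flag does not vanish, every static observer, of any order, has overshoot exponential in the rate. If both conditions hold, a contraction observer with a constant gain and a constant metric, the maximum norm, achieves the polynomial bounds. Its order is polynomial in the rate. Examples show that the flag need not be integrable, that Riemannian metrics do not suffice, and that a bilinear system observable under every input may have no exponentially convergent static observer.

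## 1 Introduction

Contraction theory [1] reduces observer design to a matrix partial differential inequality (MPDI) for a correction term and a metric [2]. Marani, Filho, Feron and Laleg-Kirati [3] learn both objects from this inequality. For systems with inputs they keep both static, since a time-dependent network need not generalize beyond its training horizon. Their convergence theorem requires the Lipschitz constant of the input-dependent term to be smaller than the rate divided by the condition number of the metric. This raises a question that training cannot answer: which forced systems have fast static observers at all?

For one output, high-gain theory gives a positive result. Observability under every input yields a triangular form off a singular set, and this form has a constant-gain observer of any rate [4–6]. Singular points are studied in [7]. For several outputs, constant-gain observers are known under structural hypotheses, such as block-triangular forms with a cone condition [8] or conditions on a dependence graph [9]. To our knowledge, no necessary and sufficient condition was available in general.

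Several extensions enlarge the class of static designs. They include Riemannian metrics [10], changes of coordinates with added states [11] and, for autonomous plants, nonlinear contracting filters [12, 13]. For linear parameter-varying systems, Blanchini and Miani [14] obtain higher-order observers from polyhedral Lyapunov functions and duality. That work is the closest precedent for our construction.

This paper treats static observers of every order at once. Under the hypotheses stated in the abstract, its contributions are the following.

- We define a flag of distributions and prove that its vanishing, together with polynomial observability, characterizes tunable static observers (Theorem 1).
- We prove that a nonvanishing flag imposes a dead time on every static observer. No metric is assumed (Proposition 1).
- We show that contraction in the maximum norm, with a constant and input-independent gain, covers every system in the class. The resulting observer is robust to noise and learning errors (Theorem 2).
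- We show that a dead time is generic when the output consists of fewer than half of the state coordinates, however small the nontrivial input range (Corollary 1).

Section 2 states the problem and Section 3 the main result. Sections 4, 5 and 6 give the necessity proof, the construction and the robustness analysis. Section 7 contains examples, and Section 8 concludes.

**Notation.** The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We set $\mu_\infty(A)=\max_i(A_{ii}+\sum_{j\ne i}|A_{ij}|)$ and $\operatorname{He}A=(A+A^T)/2$. The symbol $D$ denotes the Jacobian in $x$, and $L_u\phi=D\phi\,f(\cdot,u)$. For two states $x,x'$ we write $\Delta\phi=\phi(x)-\phi(x')$ and $r=|x-x'|$. The letter $C$ denotes positive constants independent of the rate.

## 2 Preliminaries and Problem Statement

### 2.1 Background

We consider

$$\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\ y\in\mathbb R^p. \tag{1}$$

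**Assumption 1.** The maps $f_i$ and $h$ are real analytic. The input is known, measurable, and takes values in a compact convex polytope $\mathcal U$.

The design in [3] uses $\dot{\hat x}=f(\hat x,u)+k(\hat x,y)$ with $k(x,h(x))=0$. It imposes, at a nominal input,

$$\operatorname{He}\{P(Df+\partial_{\hat x}k)\}\preceq -cP,\qquad P\succ0. \tag{2}$$

Replacing the quadratic norm by the maximum norm turns (2) into a bound on $\mu_\infty$ [15].

### 2.2 Problem statement

**Definition 1.** A *static observer* on a compact set $\mathcal X$ is a system

$$\dot z=\mathcal F(z,y,u),\qquad \hat x=\mathcal R(z,y),\qquad z\in\mathbb R^N,$$

together with a $C^2$ map $T:\mathbb R^n\to\mathbb R^N$ such that

$$\mathcal F(T(x),h(x),u)=DT(x)f(x,u),\qquad \mathcal R(T(x),h(x))=x\qquad\text{on }\mathcal X\times\mathcal U. \tag{3}$$

The maps $\mathcal F$, $\mathcal R$ and their first $z$-derivatives are required to be continuous.

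The observer has *rate* $c$ and *gain* $M$ if the following holds. Take any solution of (1) staying in $\mathcal X$ on $[0,t]$, any guess $x'\in\mathcal X$ and any bounded measurable noise $\nu$. Then the observer solution with $z(0)=T(x')$ and $y=h(x)+\nu$ exists on $[0,t]$, and

$$|\hat x(t)-x(t)|\le Me^{-ct}|x'-x(0)|+M\sup_{[0,t]}|\nu|. \tag{4}$$

System (1) is *statically tunable* on $\mathcal X$ if there is $k$ such that, for all large $c$, it has a static observer with rate $c$ and gain $c^k$. The order $N$ may depend on $c$.

Thus "static" means that a correctly initialized observer state is a fixed function of the plant state. The definition includes copies with a correction term, high-gain observers, reduced-order observers and input-independent immersions. A Kalman filter whose covariance depends on past inputs is not static.

**Definition 2.** System (1) is *polynomially observable* on $\mathcal X$ if there are $C,k$ such that

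$$|x(0)-x'(0)|\le C\tau^{-k}\max_{[0,\tau]}|h(x(t))-h(x'(t))| \tag{5}$$

for all $\tau\in(0,1]$ and all pairs of solutions that share an input and stay in $\mathcal X$ on $[0,\tau]$.

Our aim is to find what static tunability requires beyond (5).

## 3 The canonical flag and the main result

Put $K_0=\mathbb R^n$ and $K_1(x)=\ker Dh(x)$. Suppose that $K_j$ is an analytic distribution of constant rank near $x$, with orthogonal projector $\Pi_j$. For $v\in K_j(x)$, take a local section $V$ of $K_j$ with $V(x)=v$ and set

$$B_j(x,u)v=(I-\Pi_j(x))\big(Df(x,u)\,v-DV(x)f(x,u)\big).$$

This is a Lie bracket modulo $K_j$, so it does not depend on the section. For $j\ge1$ define

$$K_{j+1}(x)=\operatorname{span}\bigcup_{u\in\mathcal U}\ker B_j(x,u). \tag{6}$$

A direction survives if *some* input keeps it in $K_j$ to first order. Directions that survive under different inputs are then added together.

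A point is *regular* if it has a neighborhood on which, for every $j\ge1$:

- $K_j$ is an analytic distribution of constant rank;
- $K_{j+1}$ has an analytic frame $V_i$ with $B_j(x,u^i(x))V_i(x)=0$ for some analytic $\mathcal U$-valued maps $u^i$.

Regular points form an open dense set (Lemma A.1). There the decreasing sequence $K_j$ is constant from $j=n+1$ on. We call its limit $K_\infty$.

**Theorem 1.** Let Assumption 1 hold, and let $\mathcal O$ be an open set of regular points. The following are equivalent.

**(a)** System (1) is statically tunable on every compact $\mathcal X\subset\mathcal O$.

**(b)** $K_\infty=0$ on $\mathcal O$, and (1) is polynomially observable on every compact $\mathcal X\subset\mathcal O$.

**(c)** For every compact $\mathcal X\subset\mathcal O$ there is $k$ such that, for all large $c$, there is an observer

$$\dot z=F(z,u)+\mathsf L(y-\mathsf Cz),\qquad \hat x=\mathsf Ez,\qquad z\in\mathbb R^N, \tag{7}$$

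with constant matrices $\mathsf L,\mathsf C,\mathsf E$, and a smooth map $T$, satisfying

$$\begin{cases}\mu_\infty\big(\partial_zF(z,u)-\mathsf{LC}\big)\le-c&\text{on }\mathbb R^N\times\mathcal U,\\ F(T(x),u)=L_uT(x),\quad \mathsf CT(x)=h(x),\quad \mathsf ET(x)=x&\text{on }\mathcal X\times\mathcal U.\end{cases} \tag{8}$$

Here $F$ is smooth in $z$, with derivatives continuous in $(z,u)$. The order $N$, the norms of $\mathsf L$ and $\mathsf E$, and the Lipschitz constant of $T$ on a fixed ball containing $\mathcal X$ are at most $c^k$.

Moreover, suppose that $K_\infty(x_0)\ne0$ at a regular point $x_0$ interior to a compact set $\mathcal X$. Then there are $b,\tau>0$ such that every static observer on $\mathcal X$ has $M\ge be^{c\tau}$.

**Remark 1.** For one output, the first map $B_1(x,u)$ has rank at most one. The flag can therefore drop only if all its kernels are the same hyperplane, in which case $B_2$ again has rank at most one, and so on. The condition $K_\infty=0$ then reduces to the uniformity of the canonical flag of Gauthier and Kupka [6]. With several outputs, the kernels can vary with $u$ and still span a proper subspace.

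## 4 Necessity: the dead time of static observers

An observer cannot quickly remove an error that the current input hides. A static observer also responds linearly to small errors, whichever past input produced them. The next result combines these two facts.

**Proposition 1.** Let $V_1,\dots,V_d$ be smooth vector fields on an open set $\mathcal B\subset\mathcal X$, with $Dh\,V_i=0$ and $|V_i|\le1$. Let $u^i:\mathcal B\to\mathcal U$ be smooth. Suppose that, at $u=u^i(x)$,

$$Df\,V_i-DV_i\,f=\sigma V_i+\sum_la_{il}(x)V_l,\qquad \sum_l|a_{il}(x)|\le a, \tag{9}$$

for constants $\sigma,a$. Suppose also that all solutions with $x(0)=x_0$ stay in a fixed compact subset of $\mathcal B$ on $[-\tau,0]$. Then every static observer on $\mathcal X$ satisfies

$$Me^{-c\tau}\ge e^{(\sigma-a)\tau}\max_i|V_i(x_0)|.$$

*Proof.* Along a solution with $x(0)=x_0$, let $\Theta(t,s)$ be the transition matrix of $\mathcal A(s)=\partial_z\mathcal F(T(x),h(x),u)$. Put

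$$Q=\partial_z\mathcal R(T(x_0),h(x_0)),\qquad \zeta_i(s)=e^{\sigma s}DT(x(s))V_i(x(s)).$$

For $0\le t\le\tau$, let $m(t)$ be the supremum of $|Q\Theta(0,-t)\zeta_i(-t)|$ over all $i$ and all inputs. This function is bounded by compactness.

Differentiating the second identity in (3) along $V_i$ gives $m(0)=\max_i|V_i(x_0)|$. Differentiating (4) with respect to the guess, with $\nu=0$, gives $m(\tau)\le e^{-\sigma\tau}Me^{-c\tau}$.

Fix $i$ and an input on $[-t,0]$. Continue the solution backward to $-\tau$ using the feedback $u^i$. Differentiating the first identity in (3) along $V_i$, at fixed $u$, gives

$$\mathcal A\,DT\,V_i=D^2T(V_i,f)+DT\,Df\,V_i.$$

With (9), this yields $\dot\zeta_i=\mathcal A\zeta_i-\sum_la_{il}\zeta_l$ on $[-\tau,-t]$. Hence

$$\Theta(0,-t)\zeta_i(-t)=\Theta(0,-\tau)\zeta_i(-\tau)-\int_{-\tau}^{-t}\sum_la_{il}\,\Theta(0,s)\zeta_l(s)\,ds.$$

The monotone function $\bar m(t)=\sup_{[t,\tau]}m$ therefore satisfies $\bar m(t)\le m(\tau)+a\int_t^\tau\bar m$. Gronwall's inequality gives $m(0)\le e^{a\tau}m(\tau)$. ∎

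*Proof of the last assertion of Theorem 1, and of (a)⇒(b).* Near a regular point, $K_{n+2}=K_{n+1}=K_\infty$. If this distribution is nonzero, the frame in the definition of regularity satisfies (9) with $\sigma=0$, after rescaling and restricting to a small ball. Proposition 1 applies for small $\tau$ and gives $M\ge be^{c\tau}$. This excludes (a).

For (5), take two solutions $x,x'$ with the same input. Apply (4) to $x$, with guess $x'(0)$ and noise $\nu=h(x')-h(x)$. By (3), the estimate is $x'(t)$. Thus

$$e^{-C\tau}r(0)\le r(\tau)\le c^ke^{-c\tau}r(0)+c^k\max_{[0,\tau]}|\Delta h|.$$

Taking $c=\tau^{-2}$ proves (5) for small $\tau$. Enlarging $C$ covers all $\tau\le1$. ∎

## 5 Construction of the contraction observer

We now assume (b) and prove (c). The coordinates of $T$ will be scalar functions with the following property: for two states with nearly equal outputs, the coordinate that separates them most is contracting.

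Enlarge $\mathcal X$ to a finite union of closed balls in $\mathcal O$. Let $\mathcal X_i$ be its closed $i\varrho$-neighborhood, with $\varrho>0$ so small that $\mathcal X_4\subset\mathcal O$. Throughout, $c$ is large. A quantity is *moderate* if it is bounded by a power of $c$ whose exponent does not depend on $c$.

### 5.1 Infinitesimal errors

For a function $G(x,\xi)$ of a state and a covector, put

$$\mathcal L_uG=\partial_xG\,f(x,u)-\xi^TDf(x,u)\nabla_\xi G.$$

This is the derivative of $G$ along the adjoint variational system. We apply robust backstepping [16] to that system, along the flag.

**Lemma 1.** There are a moderate $\Lambda$ and a smooth function $H>0$ on $\mathcal X_3\times(\mathbb R^n\setminus0)$, positively homogeneous of degree one in $\xi$, with the following properties. On $|\xi|=1$, the functions $H$, $1/H$ and each derivative of $H$ are moderate. Furthermore,

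$$|\xi|\,|Dh\,\nabla_\xi\log H|\le1/\Lambda\quad\Longrightarrow\quad\mathcal L_u\log H\ge4c^2\quad\text{for all }u\in\mathcal U. \tag{10}$$

*Proof.* We treat separately the finitely many components of $\mathcal O$ that meet $\mathcal X_4$. We first record two facts.

Suppose that $G$ depends on $\xi$ only through $\Pi_j\xi$. Then $v=\nabla_\xi G$ lies in $K_j$, and for $\omega\in K_j^\perp$,

$$\mathcal L_uG(x,\xi+\omega)=\mathcal L_uG(x,\xi)-\omega^TB_j(x,u)v. \tag{11}$$

To see this, extend $\omega$ and $v$ to sections $\omega(x)$ and $V(x)$. Then differentiate $G(x,\xi+\omega(x))=G(x,\xi)$ and $\omega^TV=0$ along $f$.

Next, for $j\ge1$, definition (6) shows that $B_jv=0$ implies $v\in K_{j+1}$. The Łojasiewicz inequality (Appendix A), on finitely many balls covering $\mathcal X_4$, gives

$$|B_j(x,u)v|\ge C^{-1}\operatorname{dist}(v,K_{j+1})^{k}\qquad(v\in K_j,\ |v|=1,\ u\in\mathcal U). \tag{12}$$

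Let $\mathbb S_j$ be the unit sphere bundle of $K_j$ over $\mathcal X_3$, and put $\lambda=8c^2$. By descending induction on those $j\ge1$ with $K_j\ne0$, we construct $G_j>0$ and $\Phi_j\in K_j^\perp$. They depend only on $(x,\Pi_j\xi)$, are smooth where $\Pi_j\xi\ne0$, and are positively homogeneous of degrees two and one. On unit vectors of $K_j$ over $\mathcal X_4$, these maps, their derivatives and $1/G_j$ are moderate. They satisfy

$$\mathcal L_uG_j(x,\xi+\Phi_j(x,\xi))\ge(\lambda+2j)G_j(x,\xi)\qquad\text{on }\mathbb S_j\times\mathcal U. \tag{13}$$

The construction of $G_j$ will also be used for $j=0$.

*Construction of $G_j$.* Write $\zeta=\Pi_{j+1}\xi$ and $\eta=(\Pi_j-\Pi_{j+1})\xi$. If $K_{j+1}=0$, set $G_j=|\eta|^2$. Otherwise put $\Psi=\Pi_j\Phi_{j+1}(x,\zeta)$ and

$$G_j=|\eta|^2+\chi\Big(\frac{|\eta|}{R|\zeta|}\Big)\big(G_{j+1}(x,\zeta)-2\eta^T\Psi+|\Psi|^2\big).$$

Here $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. For a large moderate $R$, we have:

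- on $|\eta|\ge R|\zeta|$, both $G_j\ge|\eta|^2/2$ and $\eta^T\nabla_\eta G_j\ge|\eta|^2$;
- on $|\eta|\le R|\zeta|$, the identity $G_j=G_{j+1}+|\eta-\Psi|^2$.

The required bounds on $G_j$ follow. Note that $|\nabla_\eta G_j|=\operatorname{dist}(\nabla_\xi G_j,K_{j+1})$.

We claim that there is a moderate $\Lambda_j$ with the following property. At every point of $\mathbb S_j$ with $|\nabla_\eta G_j|\le1/\Lambda_j$, some moderate $\omega\in K_j^\perp$ satisfies

$$\mathcal L_uG_j(x,\xi+\omega)\ge(\lambda+2j+1)G_j(x,\xi)\qquad\text{for all }u\in\mathcal U. \tag{14}$$

If $K_{j+1}=0$ and $\Lambda_j\ge1$, there are no such points. Otherwise, such a point lies in the second region, where $|\zeta|\ge1/(2R)$ and $\nabla_\eta G_j=2(\eta-\Psi)$. Take $\omega=(I-\Pi_j)\Phi_{j+1}$. Then $\xi+\omega$ is within $1/\Lambda_j$ of $\zeta+\Phi_{j+1}$. At the latter point, $G_j-G_{j+1}$ vanishes together with its first derivatives. So (13) at level $j+1$ and the moderate derivative bounds give (14), once $\Lambda_j$ is large enough.

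*Construction of $\Phi_j$ for $j\ge1$.* At the remaining points of $\mathbb S_j$, put $v=\nabla_\xi G_j$. The set $B_j(x,\mathcal U)v$ is compact and convex, because $B_j$ is affine in $u$. Its point $b$ of least norm satisfies $b^TB_j(x,u)v\ge|b|^2$ for all $u$. By (12), $1/|b|$ is moderate. By (11), a large moderate multiple of $-b$ satisfies (14).

Thus (14) is solvable at every point of $\mathbb S_j$. Each solution $\omega$, replaced by $(I-\Pi_j(x))\omega$, remains a solution with constant $\lambda+2j$ on a surrounding ball. The radius can be taken uniform, with moderate inverse. Combine these solutions by a grid partition of unity at that scale, and extend by homogeneity. The inequality is affine in $\omega$, so the resulting $\Phi_j$ satisfies (13). Its derivatives are moderate.

Finally, at $j=0$ we have $K_0^\perp=0$. Hence (14) gives $\mathcal L_uG_0\ge\lambda G_0$ wherever $|\xi|=1$ and $\operatorname{dist}(\nabla_\xi G_0,K_1)\le1/\Lambda_0$. Since $Dh$ has constant rank, $\operatorname{dist}(v,K_1)\le C|Dh\,v|$. Take $H=\sqrt{G_0}$. ∎

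### 5.2 Errors bounded away from zero

**Lemma 2.** Let $1/\delta$ be moderate. There are a moderate $\Gamma$ and a symmetric function $W:\mathcal X_2^2\to[0,1/10]$, with moderate Lipschitz constant, such that the following holds. Let $q,q'$ be interior to $\mathcal X_2$, with $|q-q'|\ge\delta/2$ and $|h(q)-h(q')|<1/(2\Gamma)$. Then, along the flow of any constant input,

$$W(q(-t),q'(-t))\ge W(q,q')+4ct\qquad\text{for all small }t>0. \tag{15}$$

*Proof.* Put $\tau=1/(80c)$ and

$$W(q,q')=8c\sup_{u(\cdot),\ 0\le t\le\tau}\int_0^t\big(1-\Gamma|h(q(s))-h(q'(s))|\big)\,ds.$$

The solutions involved stay in $\mathcal X_3$. Clearly $0\le W\le1/10$, and $W$ is symmetric with Lipschitz constant at most $C\Gamma$.

If $|q-q'|\ge\delta/2$, then (5) gives $\max_{[0,\tau/2]}|\Delta h|\ge\tau^k\delta/C$. Since $\Delta h$ is $C$-Lipschitz in time, a moderate $\Gamma$ ensures $\Gamma\int_0^{\tau/2}|\Delta h|\ge\tau$ for every input. At such a pair, the supremum may therefore be restricted to $t\le\tau/2$.

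Now place the short trajectory from $(q(-t),q'(-t))$ to $(q,q')$ in front of any competitor in this restricted supremum. The integrand exceeds $1/2$ on the added piece, which proves (15). ∎

### 5.3 A family of contracting coordinates

We encode $H$ by waves at many frequencies, in the spirit of the embeddings of Nash and Assouad [17, 18]. We encode $W$ by pairs of bumps, which act as a sup-convolution [19].

Choose $1/\delta$, then $1/\epsilon$, then $\Omega$ as powers of $c$, each sufficiently large relative to everything chosen before. Lemma 2 is applied after choosing $\delta$ and before choosing $\epsilon$. Let $\mathcal D$ consist of the following functions.

*Waves.* For $1\le|\xi|\le\Omega^2$ and $\vartheta\in\mathbb R/2\pi\mathbb Z$, set

$$\phi(x)=\tfrac12A(x,\xi)\cos(\xi^Tx+\vartheta),\qquad A=H^{-1/c}e^{-H/\Omega}.$$

Multiply by a fixed cutoff that equals $1$ on $\mathcal X_2$ and is supported in the interior of $\mathcal X_3$.

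*Bumps.* For $q,q'\in\mathcal X_2$, set

$$\phi(x)=\tfrac12\rho(q,q')\Big[b\Big(\frac{x-q}\epsilon\Big)-b\Big(\frac{x-q'}\epsilon\Big)\Big],\qquad\rho=g\Big(\frac{|q-q'|}\delta\Big)e^{W(q,q')}.$$

Here $b$ is smooth and supported in the open unit ball, with $0\le b\le1=b(0)$. The function $g$ is smooth and nondecreasing, equal to $1/2$ on $[0,1/2]$ and to $5/4$ on $[1,\infty)$. In particular, $\rho<1.4$.

We have $\mathcal D=-\mathcal D$, and the members of $\mathcal D$ have uniformly moderate $C^3$ norms. Define

$$d(x,x')=\max_{\phi\in\mathcal D}\Delta\phi.$$

**Lemma 3.** For distinct $x,x'\in\mathcal X_1$, the ratio $d/r$ is moderate and at least $1/C$. If $|\Delta h|\le\epsilon r$, then every maximizing $\phi$ satisfies

$$\Delta L_u\phi\le-3c\,d\qquad\text{for all }u\in\mathcal U. \tag{16}$$

*Proof.* The upper bound on $d/r$ follows from the $C^1$ bounds.

*Size of $d$.* Put $A'=A(x',\xi)$ and $\varphi=\xi^T(x-x')$. The maximum of a wave increment over $\vartheta$ is the number $J\ge0$ given by

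$$4J^2=A^2+A'^2-2AA'\cos\varphi=(A-A')^2+4AA'\sin^2(\varphi/2). \tag{17}$$

On the chosen frequency range, $H$ and $1/H$ are moderate. Hence $H^{-1/c}=1+o(1)$ uniformly as $c\to\infty$, and $J\le1+o(1)$.

If $r<\delta$, take $\xi$ parallel to $x-x'$ with length $\pi\min(1/r,\sqrt\Omega)$. Then $A,A'=1+o(1)$, and (17) gives

$$d\ge0.9\min(1,r\sqrt\Omega). \tag{18}$$

If $r\ge\delta$, the bump with $(q,q')=(x,x')$ gives $d\ge5/4$. So (18) always holds, and $d\ge r/C$. Also, a wave can be a maximizer only when $r<\delta$.

*Case 1: the maximizer is a wave.* Since $\sqrt\Omega\ge1/\delta$, inequality (18) gives $r\le2\delta d$. Waves with $|\xi|=1$ have a moderate Lipschitz constant that does not depend on $\delta$ or $\Omega$. Waves with $|\xi|=\Omega^2$ have Lipschitz constant at most one, because of the factor $e^{-H/\Omega}$. For small $\delta$, neither kind can be a maximizer.

Therefore $J=d$ and $\nabla_\xi J=0$. Moreover, $\Delta\phi$ touches $J$ from below as a function of $(x,x')$, so the two have the same first derivatives there.

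Differentiating (17) in any variable gives

$$\partial\log J=\partial\log A+\theta_1(\partial\log A'-\partial\log A)+\theta_2\,\partial\varphi, \tag{19}$$

where

$$\theta_1=\frac{A'(A'-A\cos\varphi)}{4J^2},\qquad\theta_2=\frac{AA'\sin\varphi}{4J^2}.$$

Since $|A'-A\cos\varphi|\le2J$ and $A'\le2$, we have $|\theta_1|r\le r/J\le2\delta$. Also,

$$\partial\log A=-\beta\,\partial\log H,\qquad\beta=1/c+H/\Omega\ge1/c,\qquad|\partial_x\beta|\le\beta|\partial_x\log H|.$$

In particular, for small $\delta$, the factor $\beta$ varies by at most a factor of two on the segment $[x,x']$.

Write $O^*(\delta)$ for a term bounded by $\delta$ times a moderate quantity that does not depend on the choices of $\delta,\epsilon,\Omega$. Put $v=|\xi|\nabla_\xi\log H(x,\xi)$. By (19), the equation $\nabla_\xi J=0$ becomes

$$\tilde v:=\beta^{-1}|\xi|\,\theta_2\,(x-x')=v+O^*(\delta). \tag{20}$$

Taylor's formula gives $|Dh(x)(x-x')|\le(\epsilon+Cr)r\le C\delta r$. As $\tilde v$ is a multiple of $x-x'$, we obtain $Dh\,v=O^*(\delta)$. For small $\delta$, implication (10) therefore applies.

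Now move both points with the input $u$. Then $\dot\varphi=\xi^TDf\,(x-x')+O(|\xi|r^2)$. Equations (19) and (20) give

$$\frac{d}{dt}\log J=-\beta\Big(\partial_x\log H\,f-\frac{\xi^T}{|\xi|}Df\,v+O^*(\delta)\Big)=-\beta\big(\mathcal L_u\log H+O^*(\delta)\big)\le-3c.$$

*Case 2: the maximizer is a bump.* Bumps have Lipschitz constant at most $C/\epsilon\le\sqrt\Omega/2$. By (18), we must have $r\sqrt\Omega>1$, and so $d\ge0.9$. On the other hand,

$$d\le\tfrac12\rho(q,q')\Big[b\Big(\frac{x-q}\epsilon\Big)+b\Big(\frac{x'-q'}\epsilon\Big)\Big].$$

It follows that $\rho\ge0.9$, which forces $|q-q'|>\delta/2$. Since $\rho<1.4$, both terms in the bracket are positive. Thus $|x-q|<\epsilon$ and $|x'-q'|<\epsilon$.

The two bumps have disjoint supports, and $q,q'$ are interior to $\mathcal X_2$. Locally in all four variables we can write

$$\log\Delta\phi=\log\rho(q,q')+\psi(x-q,x'-q')$$

with $\psi$ smooth. Maximality in $(q,q')$ gives $|\nabla\psi|\le\operatorname{Lip}(\log\rho)$. This bound is moderate and independent of $\epsilon$.

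We have $|h(q)-h(q')|\le C\epsilon$, so Lemma 2 applies for small $\epsilon$. The derivative of $\log g(|q-q'|/\delta)$ along the flow is bounded by $C$. Moving $(q,q')$ backward in time and using maximality, we obtain

$$\nabla\psi\cdot(f(q,u),f(q',u))\le-4c+C.$$

Consequently,

$$\Delta L_u\phi/d=\nabla\psi\cdot(f(x,u),f(x',u))\le-4c+C+C\epsilon|\nabla\psi|\le-3c.$$

This proves (16) in both cases. ∎

### 5.4 Proof of (b)⇒(c)

*Step 1: near-maximizers.* We show that there is $\eta>0$ with moderate inverse such that, for distinct $x,x'\in\mathcal X$ and $\phi\in\mathcal D$,

$$|\Delta h|\le\epsilon r/2,\quad\Delta\phi\ge d-2\eta r\quad\Longrightarrow\quad\Delta L_u\phi\le-2c\,d. \tag{21}$$

Move both points with the constant input $u$. For $t\le\epsilon/C$, they stay in $\mathcal X_1$ and satisfy $|\Delta h|\le\epsilon r$. The right derivative of a maximum over a compact parameter set is the largest derivative among the maximizers. So Lemma 3 gives $d(t)\le e^{-3ct}d$.

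Taylor's formula, with a moderate constant $\Lambda'$ from the $C^3$ bounds, now gives

$$d-2\eta r+t\,\Delta L_u\phi-\Lambda't^2r\le(1-3ct+5c^2t^2)\,d.$$

Recall that $r\le Cd$. Choosing first $t$ and then $\eta$ as sufficiently negative powers of $c$ proves (21). We also require $\eta r\le d/8$.

*Step 2: finitely many coordinates.* The two parameter sets of $\mathcal D$ have fixed dimension and moderate diameter. The parametrizations are Lipschitz into $C^1$ with moderate constants. Hence there are moderately many $\phi_1,\dots,\phi_{N_0}\in\mathcal D$ such that each $\phi\in\mathcal D$ has $\operatorname{Lip}(\phi-\phi_i)\le\eta$ for some $i$. Define

$$T=(\kappa h,\ \alpha x,\ \phi_1,\dots,\phi_{N_0}),\qquad Y_u=L_uT-\ell\,(\kappa h,0,0),\qquad\bar d=|\Delta T|_\infty.$$

The constant $\alpha>0$ is chosen so that $\alpha r\le d/2$. The moderate numbers $\kappa$ and $\ell$ are chosen below. We have $\bar d\ge d-\eta r$, and we claim that

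$$\Delta T_i\ge\bar d-\eta r\quad\Longrightarrow\quad\Delta Y_{u,i}\le-\tfrac32c\,\bar d. \tag{22}$$

There are three kinds of coordinate.

- If $T_i\in\mathcal D$, then $\kappa|\Delta h|_\infty\le\bar d\le d+\eta r\le9d/8$. For large $\kappa$, this gives $|\Delta h|\le\epsilon r/2$. Now (21) proves (22).
- If $T_i$ is a coordinate of $\alpha x$, the premise fails, because $d/2<d-2\eta r$.
- If $T_i$ is a coordinate of $\kappa h$, then $\Delta Y_{u,i}\le C\kappa r-\ell\bar d/2$. A large $\ell$ proves (22).

For large $\gamma$, it follows that

$$|\Delta(Y_{u,i}+\gamma T_i)|\le(\gamma-\tfrac32c)\,|\Delta T|_\infty\qquad\text{on }\mathcal X^2. \tag{23}$$

Indeed, (22) gives the upper bound on $\Delta(Y_{u,i}+\gamma T_i)$ when its premise holds. Otherwise $\gamma(\bar d-\Delta T_i)\ge\gamma\eta r$, which exceeds $\Delta Y_{u,i}+\frac32c\bar d$ for large $\gamma$. Exchanging $x$ and $x'$ gives the absolute value.

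*Step 3: the vector field.* Write $z=(z_y,z_x,z_\phi)$, and set

$$\mathsf Cz=z_y/\kappa,\qquad\mathsf Ez=z_x/\alpha,\qquad\mathsf Ly=(\ell\kappa y,0,0).$$

For each vertex $u^l$ of $\mathcal U$, apply Lemma A.2 to every coordinate in (23). This gives a smooth map $S_l:\mathbb R^N\to\mathbb R^N$ that is $(\gamma-c)$-Lipschitz in the maximum norm and satisfies $S_l\circ T=Y_{u^l}+\gamma T$ on $\mathcal X$.

A triangulation of $\mathcal U$ provides continuous weights $\lambda_l(u)\ge0$ with $\sum\lambda_l=1$ and $\sum\lambda_lu^l=u$. Put

$$F(z,u)=\sum_l\lambda_l(u)S_l(z)-\gamma z+\mathsf{LC}z.$$

Since $Y_u$ is affine in $u$, we have $F(T(x),u)=L_uT(x)$. Moreover, $\mu_\infty(\partial_zF-\mathsf{LC})\le(\gamma-c)-\gamma=-c$. This is (8). The size bounds in (c) hold because $N_0$, $\kappa$, $\ell$ and the $C^1$ norms in $\mathcal D$ are moderate. ∎

## 6 Robustness analysis

Consider $\dot x=f(x,u)+w$ and $y=h(x)+\nu$, with $|w|\le\bar w$ and $|\nu|\le\bar\nu$. Suppose that (7) is implemented with an approximation $\hat F$ of $F$, for instance a trained network.

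**Theorem 2.** Let (c) hold. Suppose that $x(t)\in\mathcal X$ and that $|\hat F-F|_\infty\le\bar\varepsilon$ along the observer solution. Then, for every $z(0)\in\mathbb R^N$,

$$|z(t)-T(x(t))|_\infty\le e^{-ct}|z(0)-T(x(0))|_\infty+\frac{\bar\varepsilon+c^k\bar w+c^k\bar\nu}{c}.$$

*Proof.* By (8), the error $e=z-T(x)$ satisfies

$$\dot e=\Big(\int_0^1\partial_zF(T(x)+se,u)\,ds-\mathsf{LC}\Big)e+(\hat F-F)(z,u)+\mathsf L\nu-DT(x)w.$$

By convexity of $\mu_\infty$, the matrix in parentheses has measure at most $-c$. Hence $\frac d{dt}|e|_\infty\le-c|e|_\infty+\bar\varepsilon+c^k\bar w+c^k\bar\nu$ almost everywhere. Integration gives the claim. ∎

Taking $\bar\varepsilon=\bar w=0$ and using $\hat x-x=\mathsf Ee$ gives (4) with a moderate gain. This proves (c)⇒(a) and completes the proof of Theorem 1.

## 7 Consequences and examples

In this section the state is $x=(y,w)$, where $y$ is measured and $w$ is not.

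**Corollary 1.** Let Assumption 1 hold and fix a state $x_0$.

1. Suppose that $n>2p$ and that $\mathcal U$ is not a single point. If $(Df_0,\dots,Df_m)(x_0)$ lies outside a certain proper algebraic set, then on each compact neighborhood of $x_0$ all static observers satisfy $M\ge be^{c\tau}$ for some $b,\tau>0$.
2. Suppose that $n\le2p$ and that $\partial\dot y/\partial w$ is injective at $(x_0,\bar u)$. If $\mathcal U$ lies close enough to $\bar u$, then (a)–(c) hold on a neighborhood of $x_0$.

*Proof.* Here $K_1=\{0\}\times\mathbb R^{n-p}$ and $B_1=\partial\dot y/\partial w$.

For part 1, restrict $B_1$ to a segment of $\mathcal U$. It becomes a $p\times(n-p)$ pencil $B^0+sB^1$, and every pencil arises from some Jacobians. Fix $p+1$ distinct values of $s$. For each, Cramer's rule on the first $p$ columns gives $n-2p$ kernel vectors that are polynomial in the entries.

For the pencil $v\mapsto(v_i-sv_{i+1})_{i\le p}$, these vectors are $(s^p,\dots,s,1,0,\dots,0)$ and the last $n-2p-1$ unit vectors. By the Vandermonde determinant, they span $\mathbb R^{n-p}$. Thus some $n-p$ of the Cramer vectors have a determinant that is a nonzero polynomial in the Jacobians. Where it does not vanish, they give a frame of $K_1$ satisfying (9) with constant inputs. Proposition 1 applies.

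For part 2, take $S$ with $\|SB_1-I\|\le1/2$ on a ball around $x_0$, for all $u\in\mathcal U$. Then $K_2=0$, and all points of the ball are regular. Integrating $S\Delta\dot y$ gives

$$\tfrac12\tau|\Delta w(0)|\le C\max_{[0,\tau]}|\Delta y|+C\tau^2|\Delta x(0)|.$$

This proves (5) with $k=1$. ∎

**Example 1 (observable under every input, with no exponential static observer).** Let $u\in[0,1]$ and

$$\dot y_1=uw_1,\qquad\dot y_2=(1-u)w_2,\qquad\dot w_1=w_1-w_2,\qquad\dot w_2=w_1+w_2.$$

Differences of solutions obey the same equations, and $w_2\dot y_1+w_1\dot y_2=w_1w_2$. Integration by parts gives

$$\Big|\int_0^tw_1w_2\Big|\le C|w(0)|\max_{[0,\tau]}|y|\qquad(t\le\tau\le1).$$

Now $w_1w_2=\frac12|w(0)|^2e^{2t}\sin(2t+\theta)$ for some $\theta$. This function and its derivative cannot both vanish unless $w(0)=0$. By Taylor's formula and compactness in $\theta$, the maximum of the left side over $[0,\tau]$ is at least $\tau^2|w(0)|^2/C$. So (5) holds with $k=2$.

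However, $V_1=\partial_{w_1}$ with $u^1=0$ and $V_2=\partial_{w_2}$ with $u^2=1$ satisfy (9) with $\sigma=a=1$. The origin is an equilibrium for every input, so Proposition 1 gives $Me^{-c\tau}\ge1$ for all $\tau$. No static observer on a neighborhood of the origin has a positive rate.

**Example 2 (tunable, with a nonintegrable flag).** Let $u\in[0,1]$ and

$$\dot y=\big((1-u)w_2,\ (1-u)w_3,\ uw_1,\ u(w_3-w_1w_2)\big),\qquad\dot w=(0,\ 0,\ w_1+w_2).$$

The kernel of $B_1$ is spanned by $V_1=\partial_{w_1}$ at $u=0$ and by $V_2=\partial_{w_2}+w_1\partial_{w_3}$ at $u=1$. It is zero for other inputs. Thus $K_2=\operatorname{span}(V_1,V_2)$, and $[V_1,V_2]=\partial_{w_3}\notin K_2$. At the corresponding inputs, $Df\,V_i-DV_i\,f=\partial_{w_3}$, so $K_3=0$.

For two solutions with the same input,

$$\Delta\dot y_2+\Delta\dot y_4+w_2\Delta\dot y_3-w_1'\Delta\dot y_1=\Delta w_3-w_1'\Delta w_2,$$

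$$\Delta\dot y_1-\Delta\dot y_3=\Delta w_2-u(\Delta w_1+\Delta w_2).$$

The coefficients $w_2,w_1'$ are constant in time. The first right side is affine in time, with slope $\Delta w_1+\Delta w_2$. Integrating bounds both of its coefficients by $C\tau^{-2}\max|\Delta y|$. The second identity then gives the same bound for $\Delta w_2$. Hence (5) holds, and Theorem 1 applies on every compact set.

Consider, by comparison, a block-triangular form $y=x_1$, $\dot x_j=g_j(x_1,\dots,x_{j+1},u)$, with $\partial g_j/\partial x_{j+1}$ injective for all $u\in\mathcal U$. Its flag is $K_j=\ker D(x_1,\dots,x_j)$, which is integrable. The example therefore has no such form in any local coordinates.

**Example 3 (quadratic metrics do not suffice).** Let $y,w\in\mathbb R^2$ and

$$\dot y=(I+E)w,\qquad\dot w=0.$$

The input is the matrix $E$, whose absolute row sums are at most $0.9$. Every admissible $E$, and every time average of such matrices, satisfies $|(I+E)w|_\infty\ge0.1|w|_\infty$. Hence $K_2=0$ and (5) holds. Theorem 1 gives maximum-norm contraction at every rate.

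Suppose that a static observer of some order on a neighborhood of the origin contracts a Riemannian metric $P(z)$ at a positive rate, for all inputs. Evaluate the contraction inequality at the equilibrium $T(0)$, on vectors $DT(0)(0,w)$, and use (3). This gives a matrix $S$ such that $w^TS(I+E)w>0$ for all $w\ne0$ and all admissible $E$.

The set of such $S$ is convex and invariant under conjugation by signed permutations. By averaging, it contains a positive multiple of $I$. But for $w=(4,1)$ and $E=-0.9\begin{pmatrix}1&0\\1&0\end{pmatrix}$, we have $w^T(I+E)w=-1$. This is a contradiction.

## 8 Conclusion

For analytic control-affine systems with polytopic inputs, away from singular points, static tunability requires exactly one condition beyond polynomial observability: the flag (6) must vanish. If it does not, no choice of smooth correction term, metric or added static coordinates removes the dead time. If both conditions hold, a constant gain and a constant metric suffice after lifting, provided the MPDI is posed in the maximum norm.

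The result is an existence theorem, and its polynomial exponents have not been optimized. It does not cover singular points. Whether the order can be kept bounded as the rate grows remains open.

## Appendix A: Technical lemmas

We use three published facts.

- **Łojasiewicz inequality [20].** Let $g_1,g_2$ be continuous subanalytic functions on a compact subanalytic set, with $g_1^{-1}(0)\subset g_2^{-1}(0)$. Then $|g_2|^k\le C|g_1|$ for some $C,k$.
- **Subanalytic choice [21].** Globally subanalytic sets are closed under first-order definitions. A globally subanalytic family of nonempty sets has a globally subanalytic selection. Every globally subanalytic map on a ball is analytic on an open dense subset.
- **McShane's theorem [22].** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

**Lemma A.1.** Under Assumption 1, the regular points form an open dense set.

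*Proof.* Openness follows from the definition. Every ball contains a smaller ball on which $Dh$ has constant rank, so that $K_1$ is analytic there.

Suppose that $K_j$ is analytic near a closed ball. The conditions $u\in\mathcal U$, $v\in K_j(x)$ and $B_j(x,u)v=0$ define a globally subanalytic set over that ball. Hence $\dim K_{j+1}$ is constant on a smaller ball. There, select a basis $V_i(x)$ of $K_{j+1}(x)$ consisting of kernel vectors, together with corresponding inputs $u^i(x)$. These selections are analytic on a still smaller ball.

After at most $n+1$ steps, $K_{j+1}=K_j$ on a ball. All later steps repeat this one, so every point of that ball is regular. ∎

**Lemma A.2.** Let $\mathcal X$ be a finite union of closed balls. Let $T:\mathbb R^n\to\mathbb R^N$ be smooth, with a linear left inverse $\mathsf E$. Let $\psi$ be smooth, with $|\Delta\psi|\le L|\Delta T|_\infty$ on $\mathcal X^2$. For every $L'>L$, there is a smooth $S:\mathbb R^N\to\mathbb R$ that is $L'$-Lipschitz in the maximum norm and satisfies $S\circ T=\psi$ on $\mathcal X$.

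*Proof.* Fix $L_1\in(L,L')$. For $x\in\mathcal X$ and every $v$, we have $|D\psi(x)v|\le L|DT(x)v|_\infty$. By the Hahn–Banach theorem, $D\psi(x)=\omega\,DT(x)$ for a row vector $\omega$ with $|\omega|_1\le L$. The condition

$$\big|\omega+(D\psi(x)-\omega DT(x))\mathsf E\big|_1<L_1$$

is open in $x$ and convex in $\omega$. A partition of unity therefore gives a smooth $\omega(x)$ satisfying it on $\mathcal X$. Put

$$S_0(z)=\psi(\mathsf Ez)+\omega(\mathsf Ez)\big(z-T(\mathsf Ez)\big).$$

Then $S_0\circ T=\psi$, and $|\partial_zS_0|_1<L_1$ on the $2s$-neighborhood of $T(\mathcal X)$ for some $s>0$.

On a sufficiently small neighborhood $\mathcal N$ of $T(\mathcal X)$, the function $S_0$ is $L_1$-Lipschitz. For pairs at distance at most $s$, integrate along the segment. For the other pairs, use uniform continuity and $L<L_1$.

Extend $S_0|_{\mathcal N}$ by McShane's theorem and mollify the extension. This gives a smooth $L_1$-Lipschitz function $S_1$. Let $\chi$ be a cutoff with compact support in the interior of $\mathcal N$, equal to $1$ near $T(\mathcal X)$. As the mollification scale tends to zero, $S_1\to S_0$ in $C^1$ on the support of $\chi$. Hence $S=S_1+\chi(S_0-S_1)$ has the required properties at a small enough scale. ∎
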